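# The Price of Following a Workflow in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much return is lost by following the *best possible* workflow. A stochastic goal-reaching task is cut into $n$ subtasks, and in each one the agent maximizes its chance of reaching the next milestone. If the optimal success probability is $v$, then the worst-case success probability of the best milestones is exactly the $v$-quantile of a product of $n$ independent uniform variables. A random-threshold search approaches this value, and a manager that chooses milestones online has no better guarantee. Online choice does help when each subtask has $L$ nested milestones with graded bonuses. If the manager replans every $b$ subtasks, the logarithmic loss is of order $\sqrt\tau+\tau$, where $\tau=n\min(b,L)/L^2$. A fixed workflow therefore needs order $n$ milestones per subtask, while an online manager needs order $\sqrt n$. For the online manager we also find the exact limit: the success probability drops by $\pi\sqrt n/L$ on the probit scale.

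**Keywords:** Reinforcement Learning, Workflow Search, Recursive Optimality.

## 1. Introduction

Long tasks are often cut into subtasks, each ending at a milestone. Jiang et al. (2026) make the sequence of milestones, called a workflow, the object of an outer search. They communicate it to an inner learner through a progress potential, and they bound regret relative to the best workflow.

This leaves open how good the best workflow is. Their inner policy is meant to follow the workflow, but their analysis does not turn this into a constraint. If the policy is unrestricted and the reward does not depend on the workflow, all workflows have the same optimal value. The question has content once the learner relies on the workflow, pursuing the next milestone without planning to the end of the task.

Such reliance has a cost. A milestone does not distinguish among the states inside it, so the learner has no reason to keep surplus progress. We determine how this cost accumulates when the milestones are chosen as well as possible.

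- **An exact price.** With one milestone per subtask, we find the worst-case value for every $n$ and $v$ (Theorem 1). A task solvable with probability $0.99$ may admit no four-subtask workflow that guarantees $0.44$.
- **An algorithm.** A search over $n$ random thresholds approaches this value. Its number of outer rounds does not depend on the number of states or workflows.
- **Graded milestones.** We determine the logarithmic loss up to constants for every number of milestones and every replanning interval (Theorem 2). For online managers we obtain the sharp limit (Theorem 3).

## 2. Related Work

**Suboptimality of hierarchies.** Dietterich (2000) showed that solving each subtask optimally need not solve the whole task optimally, and proposed pseudo-rewards on exit states as a remedy. Wen et al. (2020) bound the loss by the accuracy of a supplied set of exit values. Jothimurugan et al. (2021) bound it for supplied subgoal regions whose states behave almost identically. Chua et al. (2021) give an example in which committing to one exit loses a constant fraction of the value. We assume no homogeneity, and we optimize over all milestones.

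**Compositional guarantees.** Neary et al. (2022) and Žikelić et al. (2023) certify a chain of subtask policies by multiplying their worst-case success probabilities. Our algorithm produces certificates of this form. Theorem 1 gives, in our model, the exact value that this rule can always certify.

**Pricing and quantization.** For $n=2$, our formula is the revenue guarantee for a seller who knows only the mean of a valuation in $[0,1]$ (Carrasco et al., 2018). An agent who chooses unhelpfully within an acceptable set also appears in delegated search (Kleinberg and Kleinberg, 2018). We borrow point densities and dithering from quantization theory (Gray and Neuhoff, 1998). Lemma 3 uses a discrete Tanaka formula, and the hard instance for Theorem 3 uses the extremal function of Carlson's inequality (Carlson, 1934).

We know of no earlier determination of the worst-case value of the best $n$-stage milestone sequence, or of its dependence on replanning.

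## 3. Problem Formulation

A *task* is a Markov decision process with a countable state space $\mathcal S$, finite action sets, start state $s_0$, horizon $nk$, and goal set $\Gamma$. The state may include the time. Subtask $i$ consists of the $k$ steps leading to $X_i:=s_{ik}$, and the agent succeeds if $X_n\in\Gamma$. Let $\mathcal F_i$ denote the history up to $X_i$. For bounded $\varphi$, define

$$T\varphi(s)=\max_\nu \mathbb E^\nu[\varphi(X_1)\mid X_0=s],$$

where $\nu$ ranges over policies. The optimal value is $V^\star=T^n\mathbf 1_\Gamma(s_0)$. The operator $T$ is monotone and commutes with adding constants. As a maximum of linear maps, it satisfies

$$\mathbb E[T\varphi]\ge T(\mathbb E\varphi)\quad\text{for random }\varphi:\mathcal S\to[0,1].\tag{1}$$

An *$L$-potential* is a function on $\mathcal S$ with at most $L+1$ values. Up to an additive constant, it is a sum of positive bonuses on $L$ nested milestone sets. A *workflow* is a sequence $w=(\Phi_1,\dots,\Phi_n)$ of $L$-potentials. A policy is a *follower* of $w$ if

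$$\mathbb E[\Phi_i(X_i)\mid\mathcal F_{i-1}]=T\Phi_i(X_{i-1})\quad\text{for all }i.$$

Undiscounted shaping rewards (Ng et al., 1999) sum over subtask $i$ to $\Phi_i(X_i)-\Phi_i(X_{i-1})$. A follower thus maximizes the shaping reward one subtask at a time. Let $f(w)$ be the infimum of the success probability over followers.

A *$b$-manager*, for $1\le b\le n$, observes the history after subtasks $0,b,2b,\dots$ and chooses the potentials for the next block of $b$ subtasks. The last block may be shorter. The case $b=n$ is a fixed workflow, and $b=1$ is an online manager. For $v\in(0,1)$ we study

$$\rho_{n,L,b}(v)=\inf_{\text{tasks}:\,V^\star\ge v}\ \ \sup_{b\text{-managers}}\ \ \inf_{\text{followers}}\ \Pr(X_n\in\Gamma).$$

The infimum over tasks includes all $k$. Our hard instances use $k=2$.

Ties cannot be broken in the designer's favor, since constant potentials would then be optimal. Our theorems remain true if the follower instead chooses uniformly among optimal actions (Remark 1).

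## 4. Methodology

We first take $L=1$ and construct milestones backward from the goal.

### 4.1. Inner Loop: Reaching One Milestone

Given a set $B$, the inner learner returns a $k$-step policy $\nu^B$ and an estimate $p^B:\mathcal S\to[0,1]$, measurably in $B$. It has *accuracy* $\Delta$ if, for every $s$,

$$T\mathbf 1_B(s)-\Delta\le p^B(s)\le \Pr\nolimits^{\nu^B}(X_1\in B\mid X_0=s).$$

### 4.2. Outer Loop: Random Thresholds

> **Algorithm 1: Random-threshold workflow search**
>
> Repeat the following $N$ times independently.
> 1. Draw independent uniform $U_1,\dots,U_n\in(0,1)$ and set $B_n=\Gamma$.
> 2. For $i=n,\dots,1$, train on $B_i$ and set $B_{i-1}=\{s:p^{B_i}(s)\ge U_i\}$.
> 3. Give the round the score $\mathbf 1\{s_0\in B_0\}\prod_iU_i$.
>
> Return the milestones and policies $\nu^{B_1},\dots,\nu^{B_n}$ of a highest-scoring round.

## 5. Worst-Case Analysis

Let $q_n(v)$ be the solution $r\in(0,1)$ of

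$$v=\Pr(U_1\cdots U_n\le r)=r\sum_{j=0}^{n-1}\frac{\log^j(1/r)}{j!}.$$

Write $\mathcal N$ for the standard normal distribution function. For a finite set $G$, let $\lfloor y\rfloor_G$ be its largest element not exceeding $y$, or $-\infty$ if there is none.

**High-level proof sketch.** The guarantees round value functions to $L+1$ levels. In the hard instances, progress is a random walk and the agent may discard any of it. A follower then rounds its position down to the last milestone passed. A fixed workflow must spread its milestones over the whole range of the walk, whereas an online manager need only cover one step. Full proofs are in Appendix A.

### 5.1. Key lemmas

**Lemma 1 (Random thresholds).** *In each round of Algorithm 1, the concatenated policy succeeds with probability at least the score. If $V^\star\ge v$ and $0<\eta<v-n\Delta$, the score is at least $q_n(v-n\Delta-\eta)$ with probability at least $\eta$.*

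A *disposal task* is specified by i.i.d. nonnegative integers $\xi_i$ and a nondecreasing function $g:\{-\infty,0,1,\dots\}\to[0,1]$ with $g(-\infty)=0$. The position starts at $0$. In subtask $i<n$, it first increases by $\xi_i$. The agent then keeps that position or moves to any lower one, including $-\infty$. The last subtask offers no choice and succeeds with probability $g(X_{n-1})$. With $Y_i=\xi_1+\dots+\xi_i$, we have $V^\star=\mathbb Eg(Y_{n-1})$.

**Lemma 2 (Rounding follower).** *In a disposal task, every manager has a follower with $X_i=\lfloor X_{i-1}+\xi_i\rfloor_{G_i}$ for $i<n$. Here $G_i$ is a set of at most $L$ integers determined by $\Phi_i$.*

Define this follower's *loss* by $D_i=X_{i-1}+\xi_i-X_i$, with $D_i=\infty$ if $X_i=-\infty$.

**Lemma 3 (Loss between replanning times).** *Let $\Pr(\xi_i\ge j)=\beta^j$ for $j\ge0$, with standard deviation $\sigma\ge25L$. For $m\le L$, any starting position, and any fixed $G_1,\dots,G_m$ of size at most $L$,*

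$$\Pr\Big(D_1+\dots+D_m>\frac{\sigma m^{3/2}}{50L}\Big)\ge\frac12.$$

**Lemma 4 (Random rounding).** *Every task satisfies $\sup_wf(w)\ge(V^\star)^4e^{-10n/L}$.*

For bounded $W\ge0$, let $R_jW(s)$ be the supremum, over sequences of $j$ $L$-potentials, of the infimum over followers of $\mathbb E[W(X_j)\mid X_0=s]$. This operator is monotone and positively homogeneous. By choosing nearly optimal potentials at each replanning time, a manager with block lengths $b_1,\dots,b_J$ can guarantee any value below

$$R_{b_1}\cdots R_{b_J}\mathbf 1_\Gamma(s_0).\tag{2}$$

In Lemmas 5–7, fix $j\le b$, a state $s$, and an arbitrary policy $\nu$ started at $s$. Write $R=R_jW(s)$. Inside expectations, $W$ means $W(X_j)$ under $\nu$.

**Lemma 5 (Concave rounding).** *Let $0\le W\le A$. Let $h:\mathbb R\to(0,\infty)$ be convex and 1-Lipschitz, with $5b\int_0^A dy/h(y)\le L$. Then $R\ge\mathbb E[W-h(W)/3]$.*

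**Lemma 6 (One block).** *Let $0\le W\le1$.*

*(a) For $\varepsilon\in(0,1]$ and $F(y)=y+\varepsilon y(1-y)$, we have $F(R)\ge\mathbb EF(W)-529b^2/(\varepsilon L^2)$.*

*(b) If $a:=120b/L\le1$, then $(1+3a^2)R^{1/8}\ge\mathbb EW^{1/8}$.*

**Lemma 7 (Sharp bound for one subtask).** *Let $j=1$ and $0\le W\le1$. Consider a family of functions $F\in C^3[0,1]$ whose first three derivatives are uniformly bounded, and for which $F'$ and $-F''$ have a common positive lower bound. As $L\to\infty$, uniformly over this family and over the task, $s$, $\nu$ and $W$,*

$$\mathbb EF(W)\le F(R)+\frac{\pi^2+o(1)}{2L^2}\,\frac{F'(R)^2}{|F''(R)|}.$$

### 5.2. Main theorems

**Theorem 1 (Exact price of milestones).** *For all $1\le b\le n$ and $v\in(0,1)$,*

$$\rho_{n,1,b}(v)=q_n(v).$$

*Moreover, suppose $V^\star\ge v$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns a policy with success probability at least*

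$$q_n\Big(v-n\Delta-\frac{\log(1/\delta)}N\Big),$$

*provided the argument is positive.*

**Sketch.** Lemma 1 gives the guarantee. A disposal task with geometric steps matches it.

**Theorem 2 (Milestones versus replanning).** *For each $v\in(0,1)$ there are $c_v,C_v>0$ with the following property. For all $n\ge2$, $L\ge1$ and $1\le b\le n$,*

$$c_v(\sqrt\tau+\tau)\le\log\frac v{\rho_{n,L,b}(v)}\le C_v(\sqrt\tau+\tau),\qquad \tau=\frac{n\min(b,L)}{L^2}.$$

*In particular, this loss has order $n/L$ for fixed workflows and $\sqrt n/L+n/L^2$ for online managers.*

**Sketch.** Lemmas 4 and 6 give the guarantee. Applying Lemma 3 to disjoint runs of subtasks gives the converse.

**Theorem 3 (Limit for online managers).** *If $n,L\to\infty$ and $n/L^2\to\tau\in(0,\infty)$, then*

$$\rho_{n,L,1}(v)\longrightarrow\mathcal N\big(\mathcal N^{-1}(v)-\pi\sqrt\tau\big).$$

**Sketch.** Lemma 7 leads to a differential equation that Gaussian shifts solve. A disposal task whose steps approximate a Student distribution matches the resulting bound.

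## 6. Numerical Illustration

The variable $-2\log\prod_iU_i$ is chi-squared with $2n$ degrees of freedom, which gives the following values of $q_n(v)$.

| Optimal value $v$ | $n=2$ | $n=4$ | $n=10$ |
|---|---|---|---|
| 0.99 | 0.86 | 0.44 | 0.016 |
| 0.90 | 0.59 | 0.17 | 0.0020 |
| 0.50 | 0.19 | 0.025 | 0.000063 |

For fixed $v$, $q_n(v)=e^{-n+O(\sqrt n)}$. For fixed $n$, $1-q_n(1-\varepsilon)\sim(n!\,\varepsilon)^{1/n}$ as $\varepsilon\to0$. Following the best workflow can thus turn a small failure probability into roughly its $n$th root.

## 7. Conclusion

For a learner that follows its workflow, the decomposition is a source of error that no search or training budget removes. With single milestones, online replanning does not improve the worst case. With graded milestones, it reduces the number needed per subtask from order $n$ to order $\sqrt n$.

These are worst-case results for subtasks of fixed length. The guarantees allow arbitrary milestone sets, while the impossibility results also cover every restricted library of them.

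## Appendix A. Proofs for Section 5

### Proof of Lemma 1

From any state of $B_{i-1}$, the policy $\nu^{B_i}$ reaches $B_i$ with probability at least $U_i$. Multiplying these bounds proves the first claim.

Let $y_i(s)=\Pr(s\in B_i)$. Since $U_i$ is independent of $B_i$, (1) gives

$$y_{i-1}=\mathbb Ep^{B_i}\ge\mathbb E[T\mathbf 1_{B_i}]-\Delta\ge Ty_i-\Delta.$$

Hence $\Pr(s_0\in B_0)\ge v-n\Delta$. The event $\prod_iU_i<q_n(v-n\Delta-\eta)$ has probability $v-n\Delta-\eta$. Subtracting proves the second claim. ∎

### Proof of Lemma 2

Let the agent choose the lowest available position that maximizes $\Phi_i$. This policy is a follower.

Call a position a *record* if its potential strictly exceeds that of every lower position. Records have distinct potentials, and $-\infty$ is a record. So the set $G_i$ of finite records has at most $L$ elements. The lowest maximizer among positions at most $y$ is the highest record at most $y$, which is $\lfloor y\rfloor_{G_i}$. ∎

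**Remark 1 (Uniform tie-breaking).** Give the move from $y$ to $z$ exactly $M^{y-z}$ copies, reading $-\infty$ as $-1$. A uniformly chosen optimal action then selects the lowest maximizer with probability at least $1-1/M$. The success probability is within $n/M$ of that of the rounding follower, and $M$ is arbitrary. Our guarantees hold for every follower, so all three theorems also hold under uniform tie-breaking.

### Proof of Lemma 3

We may assume that the start $x$ is finite. Put $\ell=\sigma m^{3/2}/(50L)$ and $\Lambda_t=D_1+\dots+D_t$, and define

$$\tilde X_t=x+Y_t-\min(\Lambda_t,\lfloor\ell\rfloor).$$

On the event $E=\{\Lambda_m\le\ell\}$, we have $\tilde X_t=X_t$ for all $t\le m$. Let $\mu_t$ be the mass function of $\tilde X_{t-1}+\xi_t$.

*Step 1: The walk stays spread out.* Mark an independent copy with primes, and set $\Theta_t=\tilde X_t-\tilde X_t'$ and $\zeta_t=\xi_t-\xi_t'$. The mass $\Pr(\zeta_t=z)$ is proportional to $\beta^{|z|}$, and $\sum_{j\ge1}j\beta^j=\sigma^2$. For every integer $z$, therefore,

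$$\mathbb E|z+\zeta_t|-|z|=2\,\mathbb E(\zeta_t-|z|)_+=2\sigma^2\Pr(z+\zeta_t=0).$$

It follows that $\mathbb E|\Theta_{t-1}+\zeta_t|=\mathbb E|\Theta_{t-1}|+2\sigma^2\|\mu_t\|_2^2$.

The difference between $\Theta_t$ and $\Theta_{t-1}+\zeta_t$ consists of the increments of the two truncated losses. These increments total at most $\ell$ in each copy. Summing over $t$ and using $m\le L$,

$$2\sigma^2\sum_{t=1}^m\|\mu_t\|_2^2\le\mathbb E|\Theta_m|+2\ell\le\sigma\sqrt{2m}+3\ell\le\tfrac32\sigma\sqrt m.\tag{3}$$

*Step 2: A small loss requires concentration.* Let $d=2\ell/m=\sigma\sqrt m/(25L)\ge1$. On $E$, at least $m/2$ steps have $D_t\le d$. At each such step, $\tilde X_{t-1}+\xi_t$ lies in $G_t+[0,d]$, a set containing at most $2Ld$ integers. By Cauchy–Schwarz and (3),

$$\frac m2\Pr(E)\le\sqrt{2Ld}\sum_t\|\mu_t\|_2\le\Big(\frac{2\sigma\sqrt m}{25}\cdot m\cdot\frac{3\sqrt m}{4\sigma}\Big)^{1/2}<\frac m4.\qquad∎$$

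### Proof of Lemma 4

Define a random number $c>0$ and a random map $\psi:[0,1]\to[0,1]$ as follows. With probability $2/(L+2)$, take $c=U^2$ for a uniform $U$, and $\psi(y)=\mathbf 1\{y\ge c\}$. Otherwise take

$$c=\Big(\frac L{L+1}\Big)^2,\qquad\psi(y)=\Big(\frac{\min(\lfloor(L+1)\sqrt y\rfloor,L)}L\Big)^2.$$

In both cases $\psi$ has at most $L+1$ values and $c\,\psi(y)\le y$.

Put $u=\sqrt y$. In the second case $\sqrt{\psi(y)}\ge u-(1-u)/L$, so $\psi(y)\ge u^2-2u(1-u)/L$ by convexity of the square. Therefore

$$\mathbb E\psi(y)\ge\frac{2u+Lu^2-2u(1-u)}{L+2}=y,\qquad \mathbb Ec^{-1/4}\le\frac{4+L+\frac12}{L+2}\le e^{5/(2L)}.$$

Take independent copies $(c_i,\psi_i)$. Set $\Phi_n=\mathbf 1_\Gamma$ and $\Phi_{i-1}=\psi_i\circ T\Phi_i$. By (1), $\mathbb E\Phi_0(s_0)\ge V^\star$.

For each realization, every follower satisfies $\mathbb E\Phi_i(X_i)\ge c_i\,\mathbb E\Phi_{i-1}(X_{i-1})$. Hence $f^\star:=\sup_wf(w)\ge\Phi_0(s_0)\prod_ic_i$. Since $0\le\Phi_0\le1$,

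$$V^\star\le\mathbb E\,\Phi_0(s_0)^{1/4}\le(f^\star)^{1/4}e^{5n/(2L)}.\qquad∎$$

### Proof of Lemma 5

The map $\psi(y)=y-h(y)/(4b)$ is a concave increasing bijection of $\mathbb R$. Let $t_0=0$ and $t_{i+1}=\psi^{-1}(t_i)$. The interval $[t_i,t_{i+1}]$ has length $h(t_{i+1})/(4b)$, and $h\le\frac54h(t_{i+1})$ on it. So it contributes at least $1/(5b)$ to $\int dy/h$. The set $G=\{t_i\}\cap[0,A]$ therefore has at most $L+1$ points, and $\lfloor y\rfloor_G\ge\psi(y)$ on $[0,A]$.

Set $Z_j=W$, and recursively $\Phi_i=\lfloor Z_i\rfloor_G$ and $Z_{i-1}=T\Phi_i$. Under any follower, $Z_i(X_i)$ is a submartingale. Hence $R\ge Z_0(s)$.

Under $\nu$, we have $Z_{i-1}(X_{i-1})\ge\mathbb E[\psi(Z_i(X_i))\mid\mathcal F_{i-1}]$. Backward induction and Jensen's inequality for the increasing concave $\psi$ give

$$Z_i(X_i)\ge\mathbb E[\psi^{\circ(j-i)}(W)\mid\mathcal F_i].$$

Finally, $h(\psi(y))\le(1+\frac1{4b})h(y)$. Summing a geometric series yields

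$$y-\psi^{\circ j}(y)\le(e^{1/4}-1)h(y)\le h(y)/3.\qquad∎$$

### Proof of Lemma 6

Let $H(z)=z^2/2$ for $|z|\le1$ and $H(z)=|z|-\frac12$ otherwise. This function is convex and 1-Lipschitz. We use the identity $\int_{\mathbb R}dz/(z^2/2+a^2)=\pi\sqrt2/a$.

*(a)* Put $m=\mathbb EW$ and $a=23b/(\varepsilon L)$. Lemma 5 applies with $A=1$ and $h(y)=\varepsilon(H(y-m)+a^2)$, because $5\pi\sqrt2<23$. It gives

$$R\ge m-\varepsilon\operatorname{Var}(W)/6-\varepsilon a^2/3.$$

On $[0,1]$, $F$ is nondecreasing and 2-Lipschitz. Also $\mathbb EF(W)=F(m)-\varepsilon\operatorname{Var}(W)$. Hence $F(R)\ge\mathbb EF(W)-\varepsilon a^2$.

*(b)* Apply Lemma 4 to the $j$ subtasks with goal $\{W\ge t\}$. This gives $R\ge t\Pr(W\ge t)^4e^{-1/12}$ for all $t>0$. If $R=0$, then $W=0$ almost surely and we are done. Otherwise rescale $W$ so that $R=1$. Then $\Pr(W\ge t)\le2t^{-1/4}$.

Let $A=a^{-16}$ and $\bar W=\min(W,A)$. The tail bound gives

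$$\mathbb EW^{1/8}-\mathbb E\bar W^{1/8}\le\int_A^\infty\tfrac14t^{-9/8}\,dt=2a^2.\tag{4}$$

Take $h(y)=(H(y-1)+a^2)/2$. Since $\log(1/a)\le1/(ea)$,

$$5b\int_0^A\frac{dy}{h(y)}\le10b\Big(\frac{\pi\sqrt2}a+\log(2A)\Big)\le\frac{120b}a=L.$$

The convex function $d(y)=y-1-8(y^{1/8}-1)$ has $d(1)=d'(1)=0$, and $d''\ge1/5$ on $(0,2]$. So $d(y)\ge H(y-1)/5$ for all $y\ge0$. Lemma 5, applied to $\bar W$, now gives

$$1\ge\mathbb E[\bar W-d(\bar W)]-a^2/6=1+8(\mathbb E\bar W^{1/8}-1)-a^2/6.$$

Together with (4), this yields $\mathbb EW^{1/8}\le1+3a^2$. ∎

### Proof of Lemma 7

Fix $\gamma>0$ and put $\kappa=|F''(R)|/F'(R)$. Define

$$d(y)=y-R-\frac{F(y)-F(R)}{F'(R)},\qquad\varepsilon=\frac{(1+\gamma)\pi^2}{2\kappa L^2},\qquad h=d+\varepsilon.$$

With uniform constants, we have $d(y)\ge c(y-R)^2$, $|d'(y)|\le C|y-R|$, and $d(y)=\frac\kappa2(y-R)^2(1+O(|y-R|))$. Splitting the integral at $|y-R|=L^{-1/4}$ gives

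$$\int_0^1\frac{dy}{2h(y)}\le\frac{(1+o(1))\pi}{\sqrt{2\kappa\varepsilon}}+O(L^{1/4})=\frac{(1+o(1))L}{\sqrt{1+\gamma}}.$$

Choose $\eta>0$ with $(1+\eta)/\sqrt{1+\gamma}+\eta<1$, and let $I(y)=(1+\eta)\int_0^ydz/(2h(z))$. For a uniform $U$, let $G\subset[0,1]$ consist of the points with $I(y)\in U+\mathbb Z$, together with the multiples of $1/(\eta L)$. For large $L$, we have $|G|\le L$.

We claim that, for large $L$, $\mathbb E_G(y-\lfloor y\rfloor_G)\le h(y)$ for all $y\in[0,1]$.

- If $|y-R|>L^{-1/4}$, the rounding error is at most $1/(\eta L)\le h(y)$.
- Otherwise $h(y)=O(L^{-1/2})$, and $|h'|=O(L^{-1/4})$ on $[y-2h(y),y]\cap[0,1]$. On that interval $h\le(1+\eta)h(y)$, so $I'\ge1/(2h(y))$. Since $0\in G$, we get $\Pr(y-\lfloor y\rfloor_G>u)\le(1-u/(2h(y)))_+$ for all $u\ge0$. Integrating over $u$ proves the claim.

For each $G$, the potential $\lfloor W\rfloor_G$ shows that $R\ge\mathbb E\lfloor W\rfloor_G$. Averaging over $G$ gives $R\ge\mathbb E[W-d(W)]-\varepsilon$, which rearranges to $\mathbb EF(W)\le F(R)+\varepsilon F'(R)$. Since $\gamma$ was arbitrary, the lemma follows. ∎

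### Proof of Theorem 1

*Guarantee.* Apply Lemma 1 with $p^B=T\mathbf 1_B$ and $\Delta=0$. Every follower of $(\mathbf 1_{B_1},\dots,\mathbf 1_{B_n})$ moves from $B_{i-1}$ to $B_i$ with probability at least $U_i$. So for each small $\eta>0$, some fixed workflow has $f(w)\ge q_n(v-\eta)$. Hence $\rho_{n,1,b}(v)\ge q_n(v)$.

For the claim about Algorithm 1, take $\eta=\log(1/\delta)/N$ in Lemma 1 and use $(1-\eta)^N\le\delta$.

*Hard instance.* Fix $r\in(q_n(v),1)$ and a large integer $K$. Put $\beta=r^{1/K}$. Consider the disposal task with

$$\Pr(\xi_i\ge j)=\beta^j,\qquad g(x)=\Pr(x+\xi_n\ge K)=\min(1,\beta^{K-x}).$$

Its optimal value is $\Pr(\prod_{i\le n}\beta^{\xi_i}\le r)$. As $K\to\infty$, each $\beta^{\xi_i}$ converges in law to a uniform variable. So $V^\star>v$ for large $K$.

Take any manager and its rounding follower. If $G_i=\{z\}$ and $X_{i-1}=x$ is finite, then

$$\mathbb E[\beta^{-X_i}\mid\mathcal F_{i-1}]=\beta^{-z}\min(1,\beta^{z-x})\le\beta^{-x}.$$

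If $G_i$ is empty or $x=-\infty$, the left side is zero. Thus $\beta^{-X_i}$ is a supermartingale, and the success probability is at most $\beta^K\,\mathbb E\beta^{-X_{n-1}}\le r$. Let $r\downarrow q_n(v)$. ∎

### Proof of Theorem 2

Write $\rho=\rho_{n,L,b}(v)$.

*Guarantee.* There are at most $2n/b$ blocks. If $\tau<1$, then $b<L$ and $\tau=nb/L^2$. Iterate Lemma 6(a) in (2) with $\varepsilon=\sqrt\tau$. Since $F\circ\mathbf 1_\Gamma=\mathbf 1_\Gamma$ and $F(y)\le y+\varepsilon/4$, we get

$$\rho\ge v-1059\sqrt\tau.\tag{5}$$

For general $\tau$, there are two cases. If $b\le L/120$, iterating Lemma 6(b) gives $\rho\ge v^8\exp(-48\cdot120^2\,\tau)$. If $b>L/120$, then $n/L\le120\tau$, and Lemma 4 gives $\rho\ge v^4e^{-1200\tau}$.

The upper bound on $\log(v/\rho)$ follows from (5) when $1059\sqrt\tau\le v/2$, and from these two estimates otherwise.

*Hard instance.* Use geometric steps with $\sigma=25L$. Put

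$$Z=\frac{Y_{n-1}-\mathbb EY_{n-1}}{\sigma\sqrt n},\qquad g(x)=\mathcal N\Big(\frac{x-\mathbb EY_{n-1}}{\sigma\sqrt n}+z\Big).$$

Choose $z$ so that $V^\star=\mathbb E\,\mathcal N(Z+z)=v$. Since $\operatorname{Var}Z\le1$, Chebyshev's inequality bounds $|z|$ by a constant depending only on $v$. Fix a manager and its rounding follower.

Let $m=\min(b,L,n-1)\ge\min(b,L)/2$. The first $n-1$ subtasks contain $J\ge n/(8m)$ disjoint runs of length $m$, each inside one block. In particular, $J\ge\max(1,\tau/8)$.

Lemma 3 applies to each run, conditionally on the past. By the Azuma–Hoeffding inequality, at least $J/4$ runs incur the loss in that lemma, except with probability $e^{-J/8}$. On this event, which we call $E$,

$$\sum_{i<n}D_i\ge\frac{n\sigma\sqrt m}{1600L}\ge\kappa\,\sigma\sqrt n,\qquad\kappa:=\frac{\sqrt\tau}{2300}.$$

We always have $g(X_{n-1})\le\mathcal N(Z+z)$, and on $E$ we have $g(X_{n-1})\le\mathcal N(Z+z-\kappa)$. The event $E\cap\{|Z|\le4\}$ has probability at least $1-e^{-1/8}-\frac1{16}>\frac1{20}$. Hence, for some $c_v'>0$,

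$$\rho\le v-c_v'\min(\kappa,1).\tag{6}$$

Now suppose $\kappa\ge4|z|$. The variables $(\xi_i-\mathbb E\xi_i)/\sigma$ are sub-exponential with an absolute constant, and $\kappa\le\sqrt n$. Bernstein's inequality therefore gives, for an absolute $c>0$,

$$\rho\le e^{-J/8}+\Pr(Z\ge\kappa/4)+\mathcal N(-\kappa/2)\le3e^{-c\tau}.\tag{7}$$

The lower bound on $\log(v/\rho)$ follows from (7) when $\tau$ exceeds a sufficiently large constant depending on $v$, and from (6) otherwise. ∎

### Proof of Theorem 3

*Guarantee.* Fix $\delta\in(0,\frac12)$. For $t\in[0,\tau+1]$ and $y\in[0,1]$, put

$$F_t(y)=\mathcal N(z+c),\qquad z=\mathcal N^{-1}\big(\delta+(1-2\delta)y\big),\qquad c=\sqrt{\delta^2+\pi^2t}.$$

This function is smooth in $(t,y)$ on a compact set. Its derivatives in $y$ are

$$F_t'=(1-2\delta)\frac{\mathcal N'(z+c)}{\mathcal N'(z)}>0,\qquad F_t''=-\frac{c(1-2\delta)F_t'}{\mathcal N'(z)}<0.$$

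So the family satisfies the hypotheses of Lemma 7, and

$$\partial_tF_t=\frac{\pi^2}{2c}\mathcal N'(z+c)=\frac{\pi^2}2\frac{(F_t')^2}{|F_t''|}.$$

Lemma 7 and a Taylor expansion in $t$ now give, uniformly,

$$T(F_t\circ W)\le F_{t+1/L^2}\circ R_1W+o(L^{-2}).$$

Iterating $n$ times from $W=\mathbf 1_\Gamma$ yields

$$F_{n/L^2}\big(R_1^n\mathbf 1_\Gamma(s_0)\big)\ge F_0(1)\,v-o(1).$$

By (2), $r=\liminf\rho_{n,L,1}(v)$ satisfies $F_\tau(r)\ge F_0(1)v$. Letting $\delta\to0$ gives $r\ge\mathcal N(\mathcal N^{-1}(v)-\pi\sqrt\tau)$.

*Hard instance.* Fix $\gamma\in(0,1)$. The density $p(x)=2/(\pi(1+x^2)^2)$ has variance $1$ and $(\int\sqrt p)^2=2\pi$. The ratio of $(\int\sqrt p)^2$ to the standard deviation is invariant under affine changes of variable. We can therefore truncate $p$, approximate it by a histogram, and rescale. This produces a variable $\chi$ with constant density $p_j$ on $[j,j+1)$ for $0\le j<J$, whose standard deviation $\varsigma$ satisfies

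$$\Big(\sum_j\sqrt{p_j}\Big)^2>(2\pi-\gamma)\varsigma.$$

Use steps distributed as $\lfloor K\chi\rfloor$, where $K=L^2$. Fix a manager and its rounding follower.

Condition on $\mathcal F_{i-1}$, with $X_{i-1}$ finite. With probability $p_j$, the position $X_{i-1}+\xi_i$ is uniform on the $j$th of $J$ disjoint intervals of $K$ integers. Suppose that interval contains $k_j$ points of $G_i$. Cutting just before each of them leaves at most $k_j+1$ pieces. On a piece of length $u$, the losses are at least $0,1,\dots,u-1$. By convexity and then Cauchy–Schwarz, for large $L$,

$$\mathbb E[\min(D_i/K,1)\mid\mathcal F_{i-1}]\ge\sum_j\frac{p_j}{2(k_j+1)}-\frac1{2K}\ge\frac{(\sum_j\sqrt{p_j})^2}{2(L+J)}-\frac1{2K}\ge\mu:=\frac{(\pi-\gamma)\varsigma}L.$$

The lower bound $\mu$ also holds when $X_{i-1}=-\infty$.

The multiplicative Chernoff bound requires only these conditional means. It gives

$$\sum_{i<n}D_i\ge(1-\gamma)(n-1)\mu K$$

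except with probability $e^{-\gamma^2(n-1)\mu/2}$. This probability tends to zero, uniformly over managers.

Finally, set $z=\mathcal N^{-1}(v)+\gamma$ and $g(x)=\mathbf 1\{x\ge\mathbb EY_{n-1}-zK\varsigma\sqrt n\}$. The variables $\xi_i/K$ are bounded and their variance tends to $\varsigma^2$. By the central limit theorem, $V^\star\to\mathcal N(z)>v$, and

$$\limsup\rho_{n,L,1}(v)\le\mathcal N\big(z-(1-\gamma)(\pi-\gamma)\sqrt\tau\big).$$

Letting $\gamma\to0$ completes the proof. ∎
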